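# How Large Must a Feedforward Network Be to Compute Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens compares all $n^2$ pairs of tokens, and under the strong exponential time hypothesis no algorithm approximates it in truly subquadratic time. We show that this barrier does not apply to the number of weights of a feedforward network. For head dimension $n^{o(1)}$ and inverse temperature $\beta$, a network with $n^{1+o(1)}\,\mathrm{polylog}((2+\beta)/\varepsilon)$ weights approximates all outputs of attention uniformly within $\varepsilon$. The exponent $1$ is optimal. The network consists of rectified linear units (ReLUs), together with binary step units that only read the digits of the input. On floating-point inputs, ReLUs alone suffice. The saving is paid for in numerical precision, and our trade-off between size and precision is optimal under the non-uniform orthogonal vectors conjecture. The results extend to whole transformers. They follow from a general theorem: a ReLU network can evaluate $m$ different sums, each of $s$ simple terms in $N$ input bits, with about $N+m+s$ weights instead of $ms$.

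## 1 Introduction

Attention (Vaswani et al., 2017) is the operation that distinguishes transformers from feedforward networks. A basic way to compare the two models is to ask how many weights a feedforward network needs to reproduce one attention head. The approximations of products and exponentials by Liang & Srikant (2017) and Yarotsky (2017) give about $n^2$ weights for $n$ tokens. In the other direction, Sanford et al. (2023) have given an averaging task that one head solves and that requires a first layer of width $\Omega(n)$ in a fully connected network. This forces quadratically many weights if the layers are dense, but only linearly many in general.

Work on algorithms points to the quadratic answer. Under the strong exponential time hypothesis (SETH), approximating attention takes time $n^{2-o(1)}$ (Keles et al., 2023), even when the head dimension and the scores are $O(\log n)$ (Alman & Song, 2023). Under the same hypothesis, Alman & Yu (2025) have shown that no model evaluated in truly subquadratic time solves certain similarity tasks that a transformer solves. Faster algorithms need restrictions such as small scores or constant dimension (Alman & Song, 2023; Gupta et al., 2025; Schröder & Mackey, 2026). In the hard regime, to our knowledge, no feedforward network of size $O(n^{2-\delta})$ was known for any $\delta>0$. Our goal is to determine the correct exponent.

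The main contributions are as follows.

- We show that attention with head dimension $d$ is approximated by a network of size $(nd^2)^{1+o(1)}$, up to logarithmic factors in the accuracy and the temperature. If the scores are polylogarithmically bounded, size $(nd)^{1+o(1)}$ suffices. Since there are $nd$ outputs, the exponent of $n$ is exactly $1$.
- We show that any $m$ short algebraic branching programs of size $s$ on $N$ bits are evaluated together by one ReLU network of size $(N+m+s)^{1+o(1)}$. This also gives almost linear networks for transformers, and networks of size $n^{3/2+o(1)}$ for third-order attention.
- We show that depth and word length about $\Lambda$ allow size $n^{2+o(1)}/\Lambda$, for every $1\le\Lambda\le n$. Under the non-uniform orthogonal vectors conjecture, the product of size and word length cannot be truly subquadratic. In particular, our networks do not give a faster algorithm.

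It is known that $W$ weights can *store* about $W^2$ bits, a few of which are looked up on each input (Bartlett et al., 1998; Yarotsky, 2018; Vardi et al., 2022a). Here $W$ weights must *perform* about $W^2$ operations on the input. Vardi et al. (2022b) pack a whole layer into one number, but process its entries one at a time. We process all entries at once, using Chinese remainder packing and permutation networks as in homomorphic encryption (Smart & Vercauteren, 2014; Gentry et al., 2012). Williams (2016) used a related batching to obtain fast Merlin–Arthur protocols. These methods multiply packed numbers by each other, which a ReLU network cannot do cheaply. It can multiply a packed number by a single bit (Liang & Srikant, 2017). Our main step is to make this weaker operation sufficient, by means of a batch code (Ishai et al., 2004). Coding was used to share work between evaluations of a circuit by Uhlig (1974).

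Section 2 gives definitions and states the problem. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes.

## 2 Preliminaries and problem statement

### 2.1 Feedforward neural networks

A *feedforward network* is a directed acyclic graph. Each hidden unit applies an activation to an affine combination of its predecessors, and each output is an affine combination of its predecessors. We allow two activations:

- the ReLU, $\sigma(z)=\max\{0,z\}$;
- the binary step, $\mathbb I\{z\ge0\}$.

A *ReLU network* has no step units. The *size* is the number of weights and biases, that is, of edges and non-input units. The *depth* is the length of the longest path. A Boolean circuit of fan-in two can be simulated on bits by a ReLU network with integer weights, at a constant factor in size and depth.

We write $[n]=\{1,\dots,n\}$, denote unit vectors by $\mathbf e_u$, and take logarithms to base $2$. The symbol $\Gamma(U)$ stands for any factor at most $2^{c\sqrt{\log U\log\log U}}$, where $c$ is an absolute constant and $U$ is increased to $16$ if it is smaller. Fixed powers of $\Gamma(U)$ and of $\log U$ are again of this form. We write $\hat O(U)$ for a quantity at most $U\,\Gamma(U)=U^{1+o(1)}$.

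### 2.2 Problem statement

Let $Q,K,V\in[-1,1]^{n\times d}$ have rows $\mathbf q_i,\mathbf k_j,\mathbf v_j$. Fix an inverse temperature $\beta\ge0$ and nonempty sets $J_1,\dots,J_n\subseteq[n]$. The $i$th row of attention is
$$
\mathrm{Att}(Q,K,V)_i=\frac{\sum_{j\in J_i}\exp(\beta\langle \mathbf q_i,\mathbf k_j\rangle)\,\mathbf v_j}{\sum_{j\in J_i}\exp(\beta\langle \mathbf q_i,\mathbf k_j\rangle)} .
$$
Full attention has $J_i=[n]$, and causal attention has $J_i=[i]$. We call $\beta\langle \mathbf q_i,\mathbf k_j\rangle$ a *score*. A network with $3nd$ inputs and $nd$ outputs *$\varepsilon$-approximates* attention if each output is within $\varepsilon$ of the corresponding entry of $\mathrm{Att}(Q,K,V)$ on every input. Throughout, $0<\varepsilon<1$ and
$$
\kappa=\log\frac{4nd(1+\beta)}{\varepsilon}.
$$
We address two questions.

1. How does the smallest size of an $\varepsilon$-approximating network grow with $n$?
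2. How does the answer change when the network must use numbers of limited precision?

## 3 Upper bounds on network size

We first prove a general theorem on evaluating many functions at once, and then apply it to attention.

### 3.1 Evaluation of many branching programs

An *$(s,\ell)$-program* on bits $x_1,\dots,x_N$ is an algebraic branching program (Nisan, 1991) of the following form. It is a directed multigraph with vertex layers $0,\dots,\ell$. Layer $0$ is a single source and layer $\ell$ is a single sink. At most $s$ edges go from each layer to the next, and each is labeled $c$ or $c\,x_a$ for an integer $c$. The program computes the sum, over all source–sink paths, of the product of the labels.

Joining programs in series multiplies their values. Joining $n$ of the $(s,\ell)$-programs in parallel gives an $(ns,\ell)$-program for their sum. A program can be lengthened by edges labeled $1$.

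**Theorem 1.** *Let $F_1,\dots,F_m:\{0,1\}^N\to\mathbb Z$ be computed by $(s,\ell)$-programs, and suppose $|F_i|<2^b$ for an integer $b\ge1$. Put $U=N+s+mb$. There is a ReLU network of size $\ell\,U\,\Gamma(U)$ that maps each $x\in\{0,1\}^N$ to the binary digits of all the numbers $F_i(x)+2^b$. Its depth is at most $\ell mb\,\Gamma(U)$. Its weights, and the values of its units on these inputs, are integers of at most $\ell mb\,\Gamma(U)$ bits.*

The programs may be unrelated, and together they may have $ms\ell$ edges. We will run program $i$ modulo its own prime, inside the same large integers as all the others. The difficulty is that multiplying such an integer by an input bit makes every program read that same bit. In attention, program $i$ must read the $i$th query $n$ times, so a separate multiplication for each read would again cost $n^2$.

The first lemma resolves this. It encodes the input so that one fixed collection of bits can serve any list of reads. It is a variant of the Reed–Muller batch code of Ishai et al. (2004).

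**Lemma 2.** *Let $U\ge N+s$ and set $x_0=0$. There are powers of two $r\le\Gamma(U)$ and $M$, with $2s\le M\le U\Gamma(U)$, and a Boolean circuit of size $U\Gamma(U)$ and depth $\Gamma(U)$ mapping $x\in\{0,1\}^N$ to $z\in\{0,1\}^M$, with the following property. For every list $a_1,\dots,a_{s'}\in\{0,\dots,N\}$ with $s'\le2s$, repetitions allowed, there are positions $y(k,j)\in[M]$, for $k\in[s']$ and $j\in[r-1]$, such that*

1. *for each $j$, the positions $y(1,j),\dots,y(s',j)$ are distinct;*
2. *for each $k$ and every $x$, $\ (-1)^{x_{a_k}}=\prod_{j=1}^{r-1}(-1)^{z_{y(k,j)}}$.*

*Proof.* Assume $U\ge16$, and put
$$
t=1+\left\lceil\sqrt{\log U/\log\log U}\right\rceil,\qquad h=\left\lceil(2U)^{1/(t-1)}\right\rceil .
$$
Let $r$ be the power of two in $[th,2th)$, and let $M=r^t$. Then $r\le4t(2U)^{1/(t-1)}\le\Gamma(U)$ and
$$
2Ur\le M\le 2Ur(4t)^{t-1}\le U\Gamma(U).
$$

Let $\mathbb F$ be the field with $r$ elements, and identify $[M]$ with $\mathbb F^t$. Fix $H\subset\mathbb F$ of size $h$. Since $h^t\ge N+1$, we may identify the indices $0,\dots,N$ with distinct points of $H^t$. Let $f$ be the polynomial of degree less than $h$ in each variable that equals $x_a$ at the point $a$ and vanishes on the rest of $H^t$. Fix an $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2$ with $\phi(1)=1$, and define $z_y=\phi(f(y))$.

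To compute $z$, extend the table of $f$ from $H^t$ to $\mathbb F^t$ one coordinate at a time. Each new value is a fixed $\mathbb F$-linear combination of $h$ earlier values. This takes $O(tMh\log^2r)$ XOR gates and depth $O(th\log^2r)$, as required.

Let $\lambda_1,\dots,\lambda_{r-1}$ be the nonzero elements of $\mathbb F$. We choose directions $w_1,\dots,w_{s'}\in\mathbb F^t$ in order, and put $y(k,j)=a_k+\lambda_jw_k$. For each $k'<k$ and each $j$, the condition $y(k,j)\ne y(k',j)$ excludes one value of $w_k$. Fewer than $2sr\le M$ values are excluded, so property 1 can be met.

The polynomial $\lambda\mapsto f(a_k+\lambda w_k)$ has degree at most $t(h-1)\le r-2$, so its values on $\mathbb F$ sum to zero. In characteristic two this says $x_{a_k}=\sum_jf(y(k,j))$. Applying $\phi$ gives property 2. ∎

Different programs will send their partial results to different code positions. The next lemma lets them share the same wires. Call an integer matrix *local* if its $(u,v)$ entry vanishes unless $|u-v|\in\{0,1,2,4,8,\dots\}$. All local $M\times M$ matrices are supported on one set of $O(M\log M)$ positions.

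**Lemma 3.** *Let $M\ge2$ be a power of two. Every integer $M\times M$ matrix $A$ with at most $M$ nonzero entries is a product of $O(\log M)$ local matrices.*

*Proof.* Diagonal matrices are local, and so are transposes of local matrices. By Beneš (1964), every permutation of $[M]$ is a product of $2\log M-1$ permutations, each of which swaps disjoint pairs whose distance is a power of two. The matrices of these permutations are local.

Write $A=\sum_{k=1}^Mc_k\mathbf e_{u_k}\mathbf e_{v_k}^\top$, allowing $c_k=0$. Then $A=G\,\mathrm{diag}(c)\,G'^\top$, where $G=\sum_k\mathbf e_{u_k}\mathbf e_k^\top$ and $G'=\sum_k\mathbf e_{v_k}\mathbf e_k^\top$. These two matrices have the same form, so it suffices to factor $G$. It adds up the coordinates $k$ that have the same $u_k$.

First permute the coordinates so that those with the same $u_k$ form a consecutive block. Then, for $j=0,\dots,\log M-1$, simultaneously add to each coordinate the one $2^j$ places to its left, if that one lies in the same block. Each of these steps is local, and afterwards the last coordinate of each block holds the block sum. Finally, permute each block sum to its position $u_k$ and set the other coordinates to zero. ∎

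*Proof of Theorem 1.* We bring the programs into a common form, run them together, and separate the results. Let $p_1,\dots,p_m$ be the first $m$ primes above $2^{b+1}$, and let $\Pi=\prod_ip_i$. By Chebyshev's estimate, $\log\Pi=O(m(b+\log m))$. Take $r,M,z$ from Lemma 2, and define
$$
\Delta(x)=\mathrm{diag}\big((-1)^{z_1},\dots,(-1)^{z_M}\big).
$$

*A common form.* Fix $i$. Write each constant label $c$ as $c(-1)^{x_0}$. Replace each edge labeled $cx_a$ by two parallel edges labeled $c'(-1)^{x_0}$ and $-c'(-1)^{x_a}$, where $c'=c(p_i+1)/2$. Their sum is $2c'x_a\equiv cx_a\pmod{p_i}$.

After repeatedly deleting inner vertices with no incoming edge, each layer has at most $s\le M$ vertices. Number them starting from $1$. Modulo $p_i$, the value $F_i(x)$ is now the $(1,1)$ entry of a product of $\ell$ matrices of the form
$$
Y=\sum_{k=1}^{s'}c_k(-1)^{x_{a_k}}\mathbf e_{u_k}\mathbf e_{v_k}^\top,\qquad s'\le2s .
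$$
For each such $Y$, apply Lemma 2 to $a_1,\dots,a_{s'}$ and set
$$
A_0=\sum_k\mathbf e_{y(k,1)}\mathbf e_{v_k}^\top,\qquad
A_j=\sum_k\mathbf e_{y(k,j+1)}\mathbf e_{y(k,j)}^\top\ \ (1\le j\le r-2),\qquad
A_{r-1}=\sum_kc_k\mathbf e_{u_k}\mathbf e_{y(k,r-1)}^\top .
$$
These matrices do not depend on $x$, and each has at most $M$ nonzero entries. Moreover,
$$
Y=A_{r-1}\,\Delta(x)\,A_{r-2}\,\Delta(x)\cdots A_1\,\Delta(x)\,A_0 .
$$
Indeed, when the product is expanded, property 1 removes all terms that mix different values of $k$. By property 2, the signs in the $k$th remaining term multiply to $(-1)^{x_{a_k}}$.

Factor every $A_j$ by Lemma 3, and pad with identity matrices so that all factorizations, for all $i$, have equal length. We obtain
$$
F_i(x)\equiv\mathbf e_1^\top X_{i,\tau}\cdots X_{i,1}\mathbf e_1\pmod{p_i},\qquad \tau=O(\ell r\log M).\tag{1}
$$
At each position $g\in[\tau]$, either $X_{i,g}=\Delta(x)$ for all $i$, or $X_{i,g}$ is local and independent of $x$ for all $i$.

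*Running the programs together.* In the first case put $X_g=\Delta(x)$. In the second case, the Chinese remainder theorem gives a local matrix $X_g$ with entries in $[0,\Pi)$ such that $X_g\equiv X_{i,g}\pmod{p_i}$ for every $i$. By (1), the integer
$$
Z=\mathbf e_1^\top X_\tau\cdots X_1\mathbf e_1
$$
satisfies $Z\equiv F_i(x)\pmod{p_i}$ for every $i$.

The network computes $z$ and then applies $X_1,\dots,X_\tau$ to $\mathbf e_1$ in turn. Every intermediate coordinate $v$ is an integer with $|v|\le C:=(M\Pi)^\tau$, and is stored as $\sigma(v)-\sigma(-v)$. A local matrix costs $O(M\log M)$ weights. To apply $\Delta(x)$, we use $(-1)^{z_y}v=v-2z_yv$ and
$$
z_yv=\sigma\big(v-C(1-z_y)\big)-\sigma\big(-v-C(1-z_y)\big).
$$
This is a signed form of the identity of Liang & Srikant (2017). It is exact, and its cost does not depend on the length of $v$. Thus $Z$ is obtained from $z$ with size $O(\tau M\log M)$ and depth $O(\tau)$.

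*Separating the results.* Let $c\ge1$ be a fixed integer and let $0\le v<2^gc$ be an integer. For $j=g-1,\dots,0$, perform
$$
\delta_j=\sigma(v-2^jc+1)-\sigma(v-2^jc),\qquad v\leftarrow\sigma(v-2^jc\,\delta_j).\tag{2}
$$
Since $v$ is an integer, $\delta_j=\mathbb I\{v\ge2^jc\}$. Hence (2) is long division. With $O(g)$ weights it yields the remainder modulo $c$ and the binary digits of the quotient.

The integer $Z+C+2^b$ lies in $[0,3C)$. We reduce it modulo $\Pi$ with $O(\log C)$ weights. Next we use a remainder tree (Borodin & Moenck, 1974). Place the primes at the leaves of a balanced binary tree. Each node reduces its parent's remainder modulo the product of the primes below the node. By (2), each level costs $O(\log\Pi)$ weights.

Since $p_i$ divides $C$ and $0<F_i(x)+2^b<p_i$, leaf $i$ holds exactly $F_i(x)+2^b$. Applying (2) with $c=1$ gives its digits.

The total size is
$$
U\Gamma(U)+O\big(\tau M\log M+\log C+\log\Pi\cdot\log(2m)\big).
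$$
We have $\tau\le\ell\,\Gamma(U)$, $M\le U\Gamma(U)$ and $\log C\le\ell mb\,\Gamma(U)$, which gives the size bound. The depth is $\Gamma(U)+O(\log C+\log\Pi\cdot\log(2m))$, and all numbers are integers of $O(\log C)$ bits. ∎

### 3.2 Approximation of attention

To apply Theorem 1, we need programs for comparing and exponentiating scores. Both come from the following lemma.

**Lemma 4.** *Let $S(x)$ be an integer combination of $\omega$ monomials of degree at most three in the bits $x$. Let $S^{(0)},\dots,S^{(B-1)}$ be the binary digits of $S(x)\bmod2^B$, from least to most significant. For any functions $\gamma_g:\{0,1\}\to\mathbb Z$, the product $\prod_{g=0}^{B-1}\gamma_g(S^{(g)})$ has an $(O(\omega),O(\omega B))$-program.*

*Proof.* Reduce the coefficients modulo $2^B$ and add them column by column, using a counter that starts at zero. In column $g$, go through the monomials. Increase the counter by one whenever the monomial equals $1$ and digit $g$ of its coefficient is $1$. At the end of the column, the parity of the counter is $S^{(g)}$. Take an edge labeled $\gamma_g(S^{(g)})$ and halve the counter, rounding down. After the last column, these edges lead to the sink.

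The counter never exceeds $2\omega$. A vertex records the counter and whether the bits read so far in the current monomial are all $1$. A branch on $x_a$ uses one edge labeled $x_a$ and two parallel edges labeled $1$ and $-x_a$. Each monomial takes at most three layers per column. ∎

**Theorem 5.** *For all $n,d,\beta,\varepsilon$ and all sets $J_i$, attention is $\varepsilon$-approximated by a network of size $\hat O(nd^2\kappa^6)$. The network has $O(nd\kappa)$ step units, and they are used only to read the digits of the input.*

*Proof.* The network rounds the input, finds the largest score in each row, and computes the weighted averages. We describe these three steps and then bound the error and the size. Let $\nu=\lceil c_0\kappa\rceil$ for a sufficiently large absolute constant $c_0$, and let $B=2\nu+\lceil\log d\rceil+1$.

*Rounding.* For an input entry $\xi$, step units compute the first $\nu$ binary digits of $(\xi+1)/2$, as in Liang & Srikant (2017):
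$$
u_g=\mathbb I\Big\{\tfrac{\xi+1}2-\sum_{g'<g}2^{-g'}u_{g'}-2^{-g}\ge0\Big\},\qquad g\in[\nu].
$$
This costs $O(\nu^2)$ weights per entry. The integer $\hat\xi=\sum_g2^{\nu-g}u_g-2^{\nu-1}$ satisfies $|\hat\xi|\le2^{\nu-1}$ and $|\xi-2^{1-\nu}\hat\xi|\le2^{1-\nu}$.

Put $S_{ij}=\langle\hat{\mathbf q}_i,\hat{\mathbf k}_j\rangle$ and $\beta'=4^{1-\nu}\beta$. The scores of the rounded input are $\beta'S_{ij}$. Each $S_{ij}$ is an integer combination of $O(d\nu^2)$ monomials of degree at most two in the digits, and $|S_{ij}|<2^{B-2}$.

*Row maxima.* We find $S_i^*=\max_{j\in J_i}S_{ij}$ for all $i$ by simultaneous binary search. Write
$$
\theta_i=-2^{B-2}+\sum_{g=0}^{B-2}2^g\theta_{i,g},
$$
with all digits initially zero. For $g=B-2,\dots,0$, set $\theta_{i,g}=1$, and keep this value if and only if
$$
\sum_{j\in J_i}\mathbb I\{S_{ij}\ge\theta_i\}\tag{3}
$$
is positive. At the end, $\theta_i=S_i^*$.

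Since $|S_{ij}-\theta_i|<2^{B-1}$, the indicator in (3) equals one minus the top digit of $(S_{ij}-\theta_i)\bmod2^B$. Lemma 4 gives a program for it, with the digits of $\theta_i$ found so far as additional input bits. Hence one application of Theorem 1 computes the $n$ sums (3) of a round. A Boolean circuit tests them for positivity.

*Weighted averages.* We have $0\le S_i^*-S_{ij}<2^B$. Apply Lemma 4 to this difference with
$$
\gamma_g(0)=2^\nu,\qquad\gamma_g(1)=\lfloor2^\nu\exp(-\beta'2^g)\rfloor,
$$
and call the resulting integer $E_{ij}$. The number $\eta_{ij}=\exp(-\beta'(S_i^*-S_{ij}))$ is a product of $B$ factors in $[0,1]$, one for each digit. The number $\tilde\eta_{ij}=2^{-\nu B}E_{ij}$ is the product of the same factors, each rounded down by at most $2^{-\nu}$. Therefore
$$
|\tilde\eta_{ij}-\eta_{ij}|\le B2^{-\nu},\qquad\sum_{j\in J_i}\tilde\eta_{ij}\ge1.\tag{4}
$$
The second inequality holds because a maximizing $j$ has $\tilde\eta_{ij}=1$.

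Multiplication by $\hat v_{jc}$ takes one more program layer, with $\nu+1$ parallel edges. So one more application of Theorem 1 gives all the integers
$$
\sum_{j\in J_i}E_{ij}\hat v_{jc}\quad(i\in[n],\ c\in[d]),\qquad\sum_{j\in J_i}E_{ij}\quad(i\in[n]).\tag{5}
$$
Boolean circuits divide each sum of the first kind by the corresponding sum of the second kind and round to an integer. The network outputs these integers multiplied by $2^{1-\nu}$.

*Error.* Rounding changes each score by at most $4\beta d2^{-\nu}$. The partial derivatives of an output entry with respect to the scores have absolute values summing to at most $2$. Together with the rounding of $V$, this changes the entry by at most $(8\beta d+2)2^{-\nu}$.

Let $\tilde v_{jc}=2^{1-\nu}\hat v_{jc}$, and let $\alpha$ be entry $(i,c)$ of attention on the rounded input. Then $\sum_j\eta_{ij}(\tilde v_{jc}-\alpha)=0$, and so
$$
\left|\frac{\sum_j\tilde\eta_{ij}\tilde v_{jc}}{\sum_j\tilde\eta_{ij}}-\alpha\right|
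=\frac{\big|\sum_j(\tilde\eta_{ij}-\eta_{ij})(\tilde v_{jc}-\alpha)\big|}{\sum_j\tilde\eta_{ij}}
\le\frac{2\sum_j|\tilde\eta_{ij}-\eta_{ij}|}{\sum_j\tilde\eta_{ij}}.\tag{6}
$$
By (4), this is at most $2nB2^{-\nu}$. Including the final rounding, the error is at most $(8\beta d+2nB+4)2^{-\nu}\le\varepsilon$.

*Size.* We applied Theorem 1 a total of $B=O(\kappa)$ times, each time with
$$
N=O(nd\kappa),\quad s=O(nd\kappa^2),\quad\ell=O(d\kappa^3),\quad m\le n(d+1),\quad b=O(\kappa^2).
$$
Thus $U=O(nd\kappa^2)$, and each application costs $\hat O(nd^2\kappa^5)$. Each division has a quotient of $O(\nu)$ bits and costs $O(b\nu)$ gates. The total is $\hat O(nd^2\kappa^6)$. ∎

**Remark:** If $d$ and $\kappa$ are $n^{o(1)}$, the size is $n^{1+o(1)}$. This includes logarithmic dimension, polynomially large $\beta$ and polynomially small error, a regime in which attention is hard under SETH.

When the scores are of moderate size, the dependence on $d$ is also almost linear.

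**Theorem 6.** *For every $R\ge1$, there is a network of size $\hat O\big(nd(R+\kappa)^2\kappa\big)$ that approximates attention within $\varepsilon$ on every input whose scores lie in $[-R,R]$.*

The following corollaries remove the step units, limit the depth, and treat related models. We say that a network has *precision* $P$ if its weights, and the values of its units on inputs with entries in $\{-1,0,1\}$, are integer multiples of $2^{-P}$ of absolute value at most $2^P$.

**Corollary 7 (ReLUs only).** *The size bounds of Theorems 5 and 6 hold for ReLU networks if the error bound is required only on a prescribed finite set of inputs, such as all inputs in a given floating-point format. They also hold if, for a prescribed input distribution and $\delta>0$, the error bound may fail with probability $\delta$. The size does not depend on the set, the distribution or $\delta$.*

**Corollary 8 (Depth and precision).** *Let $d$ and $\kappa$ be $n^{o(1)}$. For every integer $1\le\Lambda\le n$, attention is $\varepsilon$-approximated by a network of size $n^{2+o(1)}/\Lambda$ whose depth and precision are at most $\Lambda n^{o(1)}$.*

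A *transformer block* with $H$ heads and embedding dimension $D=Hd$ maps $X\in\mathbb R^{n\times D}$ to $Y+\sigma(YW_1)W_2$, where
$$
Y=X+\sum_{h=1}^H\mathrm{Att}(XW_h^Q,XW_h^K,XW_h^V)\,W_h^O .
$$
Here $W_1$ has $4D$ columns, all parameter matrices have entries in $[-1,1]$, and $\beta\le1$.

**Corollary 9 (Transformers).** *Every composition of $T$ transformer blocks is approximated entrywise within $\varepsilon$ on $[-1,1]^{n\times D}$ by a network of size $\hat O(TnDd\,\bar\kappa^6)$, where $\bar\kappa=T^2\log(4nD/\varepsilon)$.*

*Third-order attention* (Sanford et al., 2023) has inputs $Q,K,K',V,V'\in[-1,1]^{n\times d}$. Its $i$th row is the softmax average, over all pairs $(j,j')$, of the entrywise products of $\mathbf v_j$ and $\mathbf v'_{j'}$, with scores $\beta\sum_cq_{ic}k_{jc}k'_{j'c}$. Evaluating it directly takes at least $n^3$ operations.

**Corollary 10 (Third-order attention).** *If $d$ and $\kappa$ are $n^{o(1)}$, third-order attention is $\varepsilon$-approximated by a network of size $n^{3/2+o(1)}$.*

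**Remark:** Theorem 6 and the corollaries are proved in Appendices A and B.

## 4 Lower bounds on network size

Each of the $nd$ entries of attention takes both values $1$ and $-1$. Hence each output of an approximating network needs an incoming edge, and the size is at least $nd$. Up to a factor $(nd)^{o(1)}$, Theorem 5 is therefore optimal when $d$ and $\kappa$ are $n^{o(1)}$. Theorem 6 is optimal in the same sense for every $d$, when $R$ and $\kappa$ are $(nd)^{o(1)}$. This answers the first question.

For the second question we use the *non-uniform orthogonal vectors conjecture*. Given two lists of $n$ vectors in $\{0,1\}^{\lceil\log^2n\rceil}$, one must decide whether some vector of the first list is orthogonal to some vector of the second. The conjecture says that Boolean circuits of size $O(n^{2-\delta})$ cannot do this for any $\delta>0$. It follows from the non-uniform form of SETH by the reduction of Williams (2005).

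**Theorem 11.** *Assume this conjecture, and let $d=\lceil\log^2n\rceil$ and $\beta=\ln(10n)$. There is no $\delta>0$ for which full attention is $\frac1{10}$-approximated by networks of size $W$ and precision $P\ge1$ with $WP=O(n^{2-\delta})$.*

The networks of Corollary 8 have $WP\le n^{2+o(1)}$, so they meet this bound for every $\Lambda$. For the general problem of Theorem 1, large depth is necessary without any conjecture, even with arbitrary real weights.

**Theorem 12.** *Suppose that for every $A\in\{0,1\}^{n\times n}$, some ReLU network of size at most $W$ and depth at most $L$ computes $x\mapsto Ax$ on $\{0,1\}^n$. Then $WL\log W=\Omega(n^2)$.*

**Remarks:** (i) The proofs are in Appendix C. Both adapt standard arguments. (ii) The coordinates of $Ax$ have $(n,1)$-programs. Thus size $n^{1+o(1)}$ in Theorem 1 requires depth $n^{1-o(1)}$, which matches the depth of our construction.

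## 5 Conclusions

We have shown that softmax attention, and transformers built from it, are approximated by feedforward networks whose size is almost linear in the number of tokens. The quadratic cost of attention is a statement about size times precision, and it disappears when only weights are counted.

Two questions remain open. Our bounds over the whole continuous cube use step units, and we do not know whether ReLUs alone achieve them there. We also do not know whether size $(nd)^{1+o(1)}$ suffices when the head dimension and the scores are both polynomially large in $n$.

## Appendix A: Proof of Theorem 6

Round the input as in Theorem 5. The rounded scores satisfy $|\beta'S_{ij}|\le R+1$. We replace the exponential by a polynomial, as in Alman & Song (2023).

Put $\zeta=2^{-\nu-1}e^{-R-1}$. For some $\rho=O(R+\nu)$ with $\rho\ge R+\nu$, the Taylor polynomial of $\exp$ of degree $\rho$ has error at most $\zeta$ on $[-R-1,R+1]$. Choose an integer $G=O(\rho B)$ with $(\rho+1)2^{\rho B-G}\le\zeta$, and define
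$$
E_{ij}=\sum_{g=0}^\rho\left\lfloor2^G(\beta')^g/g!\right\rfloor S_{ij}^{\,g}.
$$
Let $\tilde\eta_{ij}=2^{-G}E_{ij}$ and $\eta_{ij}=\exp(\beta'S_{ij})$. Since $|S_{ij}|<2^B$,
$$
|\tilde\eta_{ij}-\eta_{ij}|\le2\zeta\le2^{-\nu}\eta_{ij}.
$$
The right side of (6) is now at most $4\cdot2^{-\nu}$. So the quotients of the sums (5), formed with these $E_{ij}$, again give error at most $\varepsilon$.

We evaluate $E_{ij}$ by Horner's rule. One vertex carries the constant $1$ and another carries the running value. Multiplying the running value by $S_{ij}$ takes two layers, with one path for each of the $O(d\nu^2)$ monomials. Hence the sums (5) have programs with $s=O(nd\kappa^2)$ and $\ell=O(\rho)$.

Since $\beta'\le2^\kappa$, these sums have $b=O(\rho\kappa)$ bits on all inputs. Theorem 1 applies with $U=O(nd\rho\kappa)$ and gives size $\hat O(nd\rho^2\kappa)$. The divisions cost $O(ndb\nu)$, which is within this bound. ∎

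## Appendix B: Proofs of the corollaries

*Proof of Corollary 7.* Replace each step $\mathbb I\{z\ge0\}$ by $\sigma(z/\zeta+1)-\sigma(z/\zeta)$, with $\zeta>0$. This multiplies the size by a constant. Let $\Omega_\zeta$ be the set of inputs on which no step unit of the original network has its argument in $(-\zeta,0)$. By induction over the units, the two networks agree on $\Omega_\zeta$.

There are finitely many step units, so the sets $\Omega_\zeta$ increase to the whole cube as $\zeta$ decreases to zero. For small $\zeta$, they therefore contain the prescribed finite set, or have probability at least $1-\delta$. ∎

*Proof of Corollary 8.* In each application of Theorem 1 in the proof of Theorem 5, split the functions into $n^{1+o(1)}/\Lambda$ groups of at most $\Lambda$ functions. Apply Theorem 1 to the groups in parallel. Each group has size $n^{1+o(1)}$, and depth and precision at most $\Lambda n^{o(1)}$. There are $O(\kappa)$ successive rounds. The remaining parts of the network have size $n^{1+o(1)}$, and depth and precision $n^{o(1)}$. ∎

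*Proof of Corollary 9.* The transformer consists of $O(T)$ stages, each made of attention heads, products with fixed matrices, additions or ReLUs. Attention outputs convex combinations of its values, so all intermediate entries are bounded by some $G=(2D)^{O(T)}$.

On the cube of radius $G+1$, each stage has Lipschitz constant $(2D)^{O(T)}$ in the maximum norm. For attention, this follows from the derivative bound in the proof of Theorem 5. It therefore suffices to approximate each stage on this cube within $\varepsilon(2D)^{-cT^2}$, for a large constant $c$. By induction, the accumulated error stays below $\varepsilon$ and all computed values stay in the cube.

Attention on this cube is a rescaling of attention on the unit cube with inverse temperature $\beta(G+1)^2$. By Theorem 5, the $H$ heads of a block cost $H\cdot\hat O(nd^2\bar\kappa^6)$.

For a product with a fixed matrix, round the inputs and the matrix to $O(\bar\kappa)$ digits. After scaling, each of the $O(nD)$ output entries is an integer affine function of $O(D\bar\kappa)$ bits, and its value has $O(\bar\kappa)$ bits. It thus has an $(O(D\bar\kappa),1)$-program. By Theorem 1, the stage costs $\hat O(nD\bar\kappa^2)$, including the rounding. Additions and ReLUs cost $O(nD)$. Summing over the stages gives the claim. ∎

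*Proof of Corollary 10.* Follow the proof of Theorem 5 with pairs $(j,j')$ in place of $j$, with $\beta'=8^{1-\nu}\beta$ and $B=3\nu+\lceil\log d\rceil+1$. The integer scores have degree three in the digits, so Lemma 4 applies. The two value factors take two program layers, and the output is scaled by $4^{1-\nu}$. The error is $O(\beta d+n^2B)2^{-\nu}$, which is at most $\varepsilon$ for large $c_0$.

Each sum in (3) and (5) now has $n^2$ terms. Split it into $\lceil\sqrt n\rceil$ partial sums of $O(n^{3/2})$ terms. Theorem 1 computes all partial sums, with $s$ and $m$ at most $n^{3/2+o(1)}$, and with $\ell$ and $b$ at most $n^{o(1)}$. Boolean adders of total size $n^{3/2+o(1)}$ combine them. ∎

## Appendix C: Proofs of the lower bounds

*Proof of Theorem 11.* We use a reduction of the kind given by Keles et al. (2023). Take two lists $\mathbf a_1,\dots,\mathbf a_{n-1}$ and $\mathbf b_1,\dots,\mathbf b_{n-1}$, padded with zeros to dimension $d$. For $i,j<n$, set $\mathbf q_i=\mathbf a_i$, $\mathbf k_j=-\mathbf b_j$ and $\mathbf v_j=\mathbf e_1$. Set $\mathbf q_n=\mathbf k_n=\mathbf v_n=0$.

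For $i<n$, the first entry of row $i$ of attention is $Z_i/(1+Z_i)$, where
$$
Z_i=\sum_{j<n}(10n)^{-\langle\mathbf a_i,\mathbf b_j\rangle}.
$$
This entry is at least $1/2$ if $\mathbf a_i$ is orthogonal to some $\mathbf b_j$, and at most $1/10$ otherwise. Comparing the network's outputs with $1/4$ therefore decides the instance.

On these inputs, a Boolean circuit evaluates the network exactly, with one multiplication and one addition of $O(P+\log W)$-bit numbers per weight. With fast multiplication (Schönhage & Strassen, 1971), its size is $WP\cdot\mathrm{polylog}(WP)$. If $WP=O(n^{2-\delta})$, this contradicts the conjecture. ∎

*Proof of Theorem 12.* The identity matrix shows that $W\ge n$. Add inputs $y\in\{0,1\}^n$ and the single output
$$
\sum_i\sigma\big((Ax)_i+y_i-1\big)-\tfrac12 .
$$
The new network has size $O(W)$ and depth $O(L)$. Its value at $(x,y)=(\mathbf e_j,\mathbf e_i)$ is $A_{ij}-1/2$. So these networks realize all $2^{n^2}$ sign patterns on $n^2$ points.

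There are $2^{O(W\log W)}$ possible graphs. For each graph, the class obtained by varying the real weights has VC-dimension at most some $v=O(WL\log W)$ (Bartlett et al., 2019), and we may take $v\ge W\log W$. If $n^2\le v$, we are done. Otherwise, Sauer's lemma gives
$$
2^{n^2}\le2^{O(v)}\,(en^2/v)^v ,
$$
which implies $n^2=O(v)$. ∎
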